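# A Parity Obstruction and Sharp Noise Thresholds for Structural Learning of Multi-View Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SLIDE model describes multi-view data by orthogonal components, each shared by some subset of the views. We determine how much noise can be tolerated in learning the number of components of each type. Consider signals with $d$ views and total rank at most $r$ that meet the SLIDE identifiability condition, and let $k=\min\{d,1+\lfloor\log_2 r\rfloor\}$. We construct two such signals that have no sharing pattern in common, although their projections differ by only $1/\sqrt k$ in every view. No two different structures are closer. If the non-zero singular values of each view's signal are at least $s$, and its noise has spectral norm at most $\delta$, then recovery can be guaranteed if and only if $s>2\delta\sqrt k$. The obstruction persists for independent $n\times p$ Gaussian noise matrices with independent columns, whose unknown covariances across samples have eigenvalues in $[\sigma^2,\sigma^2+\tau^2]$. For $p\ge\max(n,4r)$ and $n\gtrsim k\log(2dr)$, the minimax threshold is $s^2\asymp\sigma^2\sqrt{np}+\tau^2p\sqrt k$. Given the parameters of the class, polynomial-time algorithms attain both thresholds, with no restriction on condition numbers. In contrast, the path of global minimizers of the SLIDE criterion can miss the true structure at rank three with $s/\delta$ of order $\sqrt d$.

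## 1 Introduction

Many studies measure the same subjects on several platforms. A basic question about such multi-view data is which sources of variation are present in which views. JIVE (Lock et al., 2013) and AJIVE (Feng et al., 2018) separate globally shared from individual variation. The SLIDE model of Gaynanova and Li (2017) lets a component belong to any subset of the views, and records these subsets in a binary structure matrix. Other approaches to partial sharing include Choi and Jung (2022), Yi et al. (2023) and Prothero et al. (2024).

Gaynanova and Li (2017) give a condition under which the noiseless signal determines the structure. For noisy data there are too many structures to search, so they draw candidates from the solution path of a penalized factorization. They leave open which signals allow this path to contain the true structure.

Subsequent theory has mostly concerned the subspace common to all views. Yang and Ma (2025) and Li and Lyu (2025) bound its estimation error. Song et al. (2026) obtain minimax rates for two views with white Gaussian noise and known ranks, without conditioning assumptions. Sergazinov et al. (2024) give sufficient conditions for recovering the joint rank of two views, and list a rigorous extension to partial sharing as an open direction. These works allow non-orthogonal individual components, which SLIDE does not. However, they do not determine the signal strength needed to learn a partially-shared structure.

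Our first contribution is an example showing that this problem is harder than any of its two-view subproblems. One signal has a component for each non-empty even subset of $k$ views, and another has a component for each odd subset. The two can be positioned so that every view's subspace moves by an angle of only $\arcsin(1/\sqrt k)$. We prove that this example is extremal for every number of views and every rank.

Our second contribution is to show that the example governs recovery under noise. For noise bounded in spectral norm we find the threshold exactly, including its constant. For Gaussian noise with unknown covariance across samples, we find it up to absolute constants in the high-dimensional regime stated in the abstract. Relative to a single view, the required signal strength grows by a factor $k^{1/2}$ for bounded noise. It grows by a factor of order $k^{1/4}$ when the Gaussian covariance is known only up to a constant factor, and by a constant for white noise. All upper bounds are attained in polynomial time.

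Our third contribution measures the room for improvement over the SLIDE path. At rank three, a signal-to-noise ratio above $2\sqrt2$ suffices for any number $d$ of views, whereas the path of global minimizers can fail at a ratio of order $\sqrt d$.

The proofs use several existing ideas. The example combines the classical fact that even and odd binary strings have the same proper marginals with the signed hypercube matrix of Huang (2019). Such Clifford matrices were used to bound perturbations of joint spectra by Pryde (1991). The combinatorial step of our algorithm adapts the population recovery methods of Dvir et al. (2012) and Wigderson and Yehudayoff (2016). Removing bias by adding imaginary noise is due to Stefanski (1989). Further credits appear where the ideas are used.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The transpose never involves complex conjugation. For symmetric matrices, $\preceq$ is the semidefinite order and $A_+$ is the positive part. We set $\operatorname{sym}(A)=(A+A^\top)/2$ and $[t]=\{1,\dots,t\}$. The restriction of a vector $a$ to coordinates $J$ is $a_J$, and $1_B$ is the indicator vector of $B$. Throughout, $p$ is the number of features in one view.

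### 1.2 Paper Organization

Section 2 presents the model, the example and the thresholds. Section 3 describes the algorithms, and Section 4 treats the SLIDE path. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Model and Limits of Structural Learning

We observe $X_i=Z_i+E_i\in\mathbb R^{n\times p}$ for $i\in[d]$. In the SLIDE model $Z_i=UV_i^\top$, where $U$ has orthonormal columns. The structure matrix $S$ has $S_{ij}=1$ if column $j$ of $V_i$ is non-zero, and $S_{ij}=0$ otherwise. Structures are identified up to permutation of columns and deletion of zero columns.

**Definition 1.** *The signal $Z=[Z_1\dots Z_d]$ is identifiable if it has a SLIDE decomposition in which the non-zero columns of each $V_i$ are linearly independent. For $1\le r\le\min(n,p)$ and $s>0$, let $\mathcal Z(r,s)$ be the set of identifiable signals of rank at most $r$ such that all non-zero singular values of each $Z_i$ are at least $s$.*

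This is the uniqueness condition in Theorem 1 of Gaynanova and Li (2017). Under it, the projection onto the column space of $Z_i$ is $P_i=U\operatorname{diag}(S_{i1},S_{i2},\dots)U^\top$, so the $P_i$ commute. Conversely, if the $P_i$ commute, a common orthonormal eigenbasis $U$ and $V_i=Z_i^\top U$ give a decomposition as in Definition 1.

For $T\subseteq[d]$ and $b\in\{0,1\}^T$, define the count
$$\mu_T(b)=\dim\{x\in\mathbb R^n:P_ix=b_ix\text{ for all }i\in T\}.$$
For $b\ne0$, the count $\mu_{[d]}(b)$ is the number of columns of $S$ equal to $b$. Each $\mu_T$ is a marginal of $\mu_{[d]}$. All results depend on
$$k=\min\{d,\;1+\lfloor\log_2r\rfloor\}.$$

### 2.1 The Closest Pair of Structures

**Theorem 1.**

1. *There are two identifiable signals of rank at most $r$ whose structures are different and have no column in common, and whose projections satisfy $\|P_i-Q_i\|=1/\sqrt k$ for every $i\in[d]$.*
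2. *If the projections of two identifiable signals of rank at most $r$ satisfy $\|P_i-Q_i\|<1/\sqrt k$ for every $i$, then their structures are equal.*

**Remark 1.** For $k=2$, the example compares one shared component with two individual components at $45^\circ$ on either side of it. For $k=4$, one signal has six components shared by pairs and one global component. The other has four individual components and four shared by triples. In each view, the largest principal angle between the two signal spaces is $30^\circ$.

### 2.2 Noise Thresholds

We first consider arbitrary noise of bounded size.

**Theorem 2.** *Let $\delta\ge0$. An estimator that returns the true structure for all $Z\in\mathcal Z(r,s)$ and all noise with $\max_i\|E_i\|\le\delta$ exists if and only if*
$$s>2\delta\sqrt k .$$
*In that case the estimator of Section 3.2, which is given $r,s,\delta$, succeeds.*

Next we consider random noise. Let $E_1,\dots,E_d$ be independent, and let the columns of $E_i$ be independent $N(0,\Sigma_i)$ vectors, where the unknown $\Sigma_i$ satisfy
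$$\sigma^2I\preceq\Sigma_i\preceq(\sigma^2+\tau^2)I,\qquad \sigma,\tau\ge0.\tag{1}$$
The parameter $\tau$ allows unmodeled dependence between samples, such as weak batch effects.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\alpha\le1/4$, $p\ge\max(n,4r)$ and $n\ge Ck\log(2dr/\alpha)$. Put*
$$s_*^2=\sigma^2\sqrt{np}+\tau^2p\sqrt k .$$

1. *If $s^2\le s_*^2/32$, then every estimator, possibly randomized, returns a wrong structure with probability at least $1/3$ for some $Z\in\mathcal Z(r,s)$ and some covariances satisfying (1).*
2. *If $s^2\ge Cs_*^2$, then the randomized estimator of Section 3.3, which is given $r,s,\sigma$, returns the true structure with probability at least $1-\alpha$, for all $Z\in\mathcal Z(r,s)$ and all covariances satisfying (1).*

**Remark 2.** At $s=2\delta\sqrt k$, Theorem 2 shows that the structure of every group of $k-1$ views can be recovered, while the full structure cannot. The lower bound is therefore not inherited from any smaller group of views.

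**Remark 3.** The term $\sigma^2\sqrt{np}$ is the familiar threshold for a single matrix (Cai and Zhang, 2018). The second term comes from Theorem 1. It dominates once the relative uncertainty $\tau^2/\sigma^2$ exceeds $\sqrt{n/(pk)}$, so for wide data a small departure from white noise is enough.

## 3 Structure Recovery at the Threshold

Both estimators compute counts for small groups of views and assemble the structure from them. Running times refer to real arithmetic with exact matrix decompositions. The counts are read from
$$H_{T,b}=\sum_{i\in T}(P_i-b_iI)^2 .\tag{2}$$
On a common eigenvector with pattern $a$, the eigenvalue of $H_{T,b}$ is the Hamming distance between $a_T$ and $b$. Thus the kernel has dimension $\mu_T(b)$, and all other eigenvalues are at least one.

### 3.1 Reducing to Small Groups of Views

Algorithm 1 adds one view at a time. It isolates each pattern found so far by repeated halving, as in Wigderson and Yehudayoff (2016). Ties are broken by a fixed rule.

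---

**Algorithm 1** Recovering the structure from counts

Given: $r$, and a routine that returns $\mu_T(b)$ for $|T|\le k$.

Start with count $n$ for the empty pattern, which is treated as a zero pattern. For $t=1,\dots,d$:

1. Let $\mathcal A$ be the set of non-zero $a\in\{0,1\}^{t-1}$ with $\mu_{[t-1]}(a)>0$. If $|\mathcal A|>r$, report failure. If $|\mathcal A|<r$, add the zero pattern to $\mathcal A$. Set $\mathcal U=\mathcal A$ and $x_0=0$.
2. While $\mathcal U\neq\emptyset$:
   - Set $\mathcal W=\mathcal U$ and $J=\emptyset$.
   - While $|\mathcal W|>1$, add to $J$ a coordinate that is not constant on $\mathcal W$, and keep in $\mathcal W$ only the patterns with the less frequent value there.
   - For the remaining pattern $a$, set
   $$x_a=\mu_{J\cup\{t\}}(a_J,1)-\sum_{a'\in\mathcal A\setminus\mathcal U:\ a'_J=a_J}x_{a'},$$
   and then remove $a$ from $\mathcal U$.
3. For $a\in\mathcal A\cup\{0\}$, set $\mu_{[t]}(a,1)=x_a$ and $\mu_{[t]}(a,0)=\mu_{[t-1]}(a)-x_a$. All other values are zero.

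---

**Proposition 1.** *For an identifiable signal of rank at most $r$, Algorithm 1 returns $\mu_{[d]}$. It requests at most $dr$ counts, each involving at most $k$ views.*

### 3.2 Counting under Bounded Noise

Let $\widehat P_i$ project onto the left singular vectors of $X_i$ with singular values above $s/2$. To obtain the exact constant we shrink this projection toward $I/2$:
$$M_i=\tfrac12I+\sqrt{1-4\delta^2/s^2}\,\big(\widehat P_i-\tfrac12I\big).$$

**Proposition 2.** *If $Z\in\mathcal Z(r,s)$ and $\|E_i\|\le\delta<s/2$, then $\|M_i-P_i\|\le\delta/s$.*

To answer a request for $\mu_T(b)$, stack the matrices $M_i-b_iI$, $i\in T$, vertically, and count the singular values below $1/2$. The whole estimator uses at most $d+dr$ singular value decompositions.

### 3.3 Counting under Gaussian Noise

Using only the size of Gaussian noise would not give the rate in Theorem 3. We treat bias and fluctuation separately.

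**Step 1: splitting.** Divide the data and $\sigma$ by $s/25$. Multiply each view on the right by an independent uniformly random orthogonal matrix. Split its columns into halves of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$.

**Step 2: removing the bias of white noise.** For each half $Y$, draw an independent standard Gaussian matrix $G$ and set $\widetilde Y=Y+\mathrm i\sigma G$. Take the real part of the Riesz spectral projection of $\widetilde Y\widetilde Y^\top$ for the eigenvalues of modulus above $1/2$. The two halves of view $i$ give real symmetric matrices $M_i$ and $M_i'$.

**Step 3: counting and voting.** Let $\widehat\mu_T(b)$ be the number of eigenvalues below $1/2$ of
$$\widehat H_{T,b}=\operatorname{sym}\sum_{i\in T}(M_i-b_iI)(M_i'-b_iI).\tag{3}$$
We will guarantee this count only for most $b$, and correct the others by redundancy. Put $\nu(A)=\mu_A(1_A)$, so that $\nu(\emptyset)=n$. By inclusion and exclusion,
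$$\mu_T(1_B)=\sum_{A:\,B\subseteq A\subseteq T}(-1)^{|A\setminus B|}\nu(A),\qquad B\subseteq T.\tag{4}$$
To answer a request involving $T$, process the non-empty sets $A\subseteq T$ in order of size. Given $\nu$ on the proper subsets of $A$, each of the $2^{|A|}$ counts $\widehat\mu_A(b)$ proposes a value of $\nu(A)$ through (4). Keep the most frequent value. Finally, answer the request by (4).

Each request needs at most $3^k\le4r^2$ matrices of the form (3). The whole estimator therefore uses $2d$ spectral projections and at most $4dr^3$ symmetric eigenvalue computations of size $n$.

## 4 Comparison with the SLIDE Solution Path

Gaynanova and Li (2017) scale each view to unit Frobenius norm. Their candidate structures are the supports of solutions of
$$\min_{U^\top U=I,\;V}\ \sum_{i=1}^d\Big[\tfrac12\|X_i-UV_i^\top\|_F^2+\lambda\sum_j\|V_{ij}\|\Big],\tag{5}$$
where $V_{ij}$ is column $j$ of $V_i$. When $p\ge n$, their $U$ is an $n\times n$ matrix.

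Let $3\le n\le p$, and let $d$ be large enough that $\eta=200/\sqrt{d-1}<1/9$. Take orthonormal $e_1,e_2,e_3\in\mathbb R^n$, and set
$$w=(e_1+e_2)/\sqrt2,\qquad (a_1,a_2,a_3)=(\tfrac13+2\eta,\ \tfrac13+\eta,\ \tfrac13-3\eta).$$
Let $S_0$ have one component shared by all views and two shared by views $2,\dots,d$.

**Proposition 3.** *Suppose $X_1X_1^\top=ww^\top$ and $X_iX_i^\top=\sum_{l=1}^3a_le_le_l^\top$ for $i\ge2$. Then for every $\lambda>0$, no global minimizer of (5) has structure $S_0$.*

These views have unit Frobenius norm, and for $n\ge4$ they can also be column-centered. The example can be read in two ways.

First, $X$ is itself an identifiable signal with structure $S_0$. The path can therefore miss the truth without any noise, even when all condition numbers are $1+O(d^{-1/2})$.

Second, replace the non-zero singular values of $X_2,\dots,X_d$ by $s=1/\sqrt3$. This gives a perfectly conditioned signal with structure $S_0$, within $\delta=3\sqrt3\,\eta$ of $X$ in each view. The path thus fails at $s/\delta=\sqrt{d-1}/1800$, while Theorem 2 with $r=3$ needs only $s/\delta>2\sqrt2$.

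## 5 Discussion

One pair of structures sets the exact limit of structural learning under bounded noise, and the cost of unknown sample covariance under Gaussian noise. The number of candidate structures is not a computational barrier for identifiable signals at these signal strengths.

The results have limits. The lower bounds extend to any model that contains the identifiable SLIDE signals, but the algorithms rely on commuting projections. Theorem 3 does not cover $p<n$ or correlation between features, and its constants are far from optimized. Proposition 3 concerns global minimizers and very large $d$, so it does not contradict the good performance reported for SLIDE with a few views.

## A Technical Proofs

We use four standard facts.

- **(F1)** For an $a\times b$ standard Gaussian matrix with $a\le b$, each of the events $\sigma_{\max}>\sqrt b+\sqrt a+t$ and $\sigma_{\min}<\sqrt b-\sqrt a-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
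- **(F2)** An $L$-Lipschitz real function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2}$ (Boucheron et al., 2013, Theorem 5.5).
- **(F3)** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant (Kirszbraun's theorem).
- **(F4)** For probability measures $\rho,\pi$ and $\rho$-integrable $h$, we have $\int h\,d\rho\le\mathrm{KL}(\rho\|\pi)+\log\int e^h\,d\pi$ (the Donsker–Varadhan inequality).

### A.1 Proof of Proposition 1

Assume that $\mu_{[t-1]}$ is correct. There are at most $r$ components, so $|\mathcal A|\le r$.

Every $a\notin\mathcal A$ has $\mu_{[t]}(a,1)=0$. For non-zero $a$ this is immediate. The zero pattern is left out only when all $r$ components already appear in the first $t-1$ views, and then no component has the pattern $(0,1)$.

Each coordinate added to $J$ at least halves $\mathcal W$ and leaves it non-empty. Hence $|J|\le\lfloor\log_2r\rfloor$ and $|J\cup\{t\}|\le k$. The remaining pattern $a$ is the only member of $\mathcal U$ with restriction $a_J$. Since
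$$\mu_{J\cup\{t\}}(a_J,1)=\sum_{a'\in\mathcal A:\ a'_J=a_J}\mu_{[t]}(a',1),$$
induction on the order of removal gives $x_a=\mu_{[t]}(a,1)$. Each value of $t$ uses at most $r$ requests. $\square$

### A.2 Proof of Theorem 1

**Part 1.** Consider the Euclidean space with orthonormal basis $e_x$, $x\in\{0,1\}^k$. Let $x^{(i)}$ be $x$ with coordinate $i$ flipped, and define
$$D_ie_x=x_ie_x,\qquad B_ie_x=(-1)^{x_1+\dots+x_{i-1}}e_{x^{(i)}}.$$
Each $B_i$ is symmetric with $B_i^2=I$. For $i<j$, flipping coordinate $i$ changes the sign in $B_j$, while flipping coordinate $j$ does not change the sign in $B_i$. Thus $B_iB_j=-B_jB_i$. It follows that
$$O=k^{-1/2}(B_1+\dots+B_k)$$
is symmetric with $O^2=I$. This is the normalized matrix of Huang (2019). It exchanges the span $\mathcal E$ of the $e_x$ of even weight with the span of those of odd weight.

Let $P_i$ and $Q_i$ be the restrictions of $D_i$ and $OD_iO$ to $\mathcal E$. The $P_i$ have the common eigenbasis $\{e_x:x\text{ even}\}$, and the $Q_i$ have the common eigenbasis $\{Oe_x:x\text{ odd}\}$. In both cases the vector indexed by $x$ has pattern $x$. So the structures are different and have no common column.

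Since $B_j$ commutes with $D_i$ for $j\neq i$,
$$OD_iO-D_i=(OD_i-D_iO)O=k^{-1/2}(B_iD_i-D_iB_i)O.$$
The matrix $B_iD_i-D_iB_i=B_i(2D_i-I)$ is orthogonal. Therefore $\|P_i-Q_i\|=1/\sqrt k$.

Finally, $\dim\mathcal E=2^{k-1}\le r\le\min(n,p)$. Padding $P_i$ and $Q_i$ with zeros gives $n\times p$ signals. Views $k+1,\dots,d$ repeat view 1.

**Part 2.** Let $|T|\le k$, and use superscripts for the two signals. If $\mu_T^P(b)>\mu_T^Q(b)$, some unit vector $x\in\ker H^P_{T,b}$ is orthogonal to $\ker H^Q_{T,b}$. Then
$$1\le x^\top H^Q_{T,b}x=\sum_{i\in T}\|(Q_i-P_i)x\|^2<1,$$
a contradiction. By symmetry, all counts involving at most $k$ views agree. Proposition 1 shows that the structures agree. $\square$

### A.3 Proof of Proposition 2

Scale so that $s=1$, drop the index $i$, and put $c=\sqrt{1-4\delta^2}>0$. We use the reflection argument behind the $\sin2\theta$ theorem of Davis and Kahan (1970).

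Let $R=2P-I$ and $\widehat R=2\widehat P-I$. Let $\widehat R'$ be the analogous reflection for the right singular vectors of $X$. Then $\widehat RX\widehat R'=X$, so $Z'=\widehat RZ\widehat R'$ satisfies $\|Z-Z'\|\le2\delta$. The matrix $Z'$ has the same singular values as $Z$, and its column projection is $P'=\widehat RP\widehat R$.

With $Z^\dagger$ the pseudoinverse, $(I-P')P=(I-P')(Z-Z')Z^\dagger$. The same identity holds with the roles exchanged. Hence
$$\|P-P'\|=\max\{\|(I-P')P\|,\|(I-P)P'\|\}\le2\delta .$$

Write the orthogonal matrix $R\widehat R$ as $A+B$, with $A$ symmetric and $B$ skew-symmetric. Then $B=(P-P')\widehat R$ and $A^2+B^\top B=I$. So every eigenvalue of $A$ has modulus at least $c$.

This also holds when $X$ is replaced by $Z+tE$ for $0\le t\le1$. By Weyl's inequality no singular value of $Z+tE$ equals $1/2$, so $A$ is continuous in $t$. As $A=I$ at $t=0$, we obtain $A\succeq cI$ at $t=1$. Consequently
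$$4(M-P)^2=(c\widehat R-R)^2=(1+c^2)I-2cA\preceq(1-c^2)I=4\delta^2I.\qquad\square$$

### A.4 Proof of Theorem 2

Suppose $s\le2\delta\sqrt k$. Take the signals $sP_i$ and $sQ_i$ from Section A.2, padded with zeros. Both belong to $\mathcal Z(r,s)$. The observation $X_i=s(P_i+Q_i)/2$ is at distance $s/(2\sqrt k)\le\delta$ from each, so no estimator is correct for both.

Suppose $s>2\delta\sqrt k$, and let $|T|\le k$. By (2), the vertical stack of the matrices $P_i-b_iI$ has $\mu_T(b)$ zero singular values, and its others are at least one. By Proposition 2, replacing $P_i$ with $M_i$ changes the stack by at most $\sqrt k\,\delta/s<1/2$ in norm. Weyl's inequality shows that every count is correct, and Proposition 1 applies. $\square$

### A.5 Proof of Theorem 3, Part 1

At least one of the following two cases holds.

**Case 1: $s^2\le\tau^2p\sqrt k/16$.** Take $P_i,Q_i$ from Section A.2 as $n\times n$ matrices, and put $a^2=\tau^2\sqrt k$. With independent $n\times p$ standard Gaussian matrices $G_i$, consider the two priors
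$$Z_i=aP_iG_i,\qquad\Sigma_i=\sigma^2I+a^2(Q_i-P_i)_+,$$
$$Z_i'=aQ_iG_i,\qquad\Sigma_i'=\sigma^2I+a^2(P_i-Q_i)_+.$$
Both families of covariances satisfy (1), because $a^2\|P_i-Q_i\|=\tau^2$. Under either prior, all columns of all views are independent centered Gaussian vectors. Their covariances agree, since
$$a^2P_i+\Sigma_i=a^2Q_i+\Sigma_i'.$$
The data therefore have exactly the same law under the two priors.

By (F1) and $r\le p/4$, each prior produces a signal with the intended projections and with non-zero singular values at least $a\sqrt p/4\ge s$, except with probability $de^{-p/32}$. Under the common law, an estimator returns one of the two structures with probability at most $1/2$. Its worst-case error probability over $\mathcal Z(r,s)$ is thus at least $1/2-de^{-p/32}\ge1/3$.

**Case 2: $s^2\le\sigma^2\sqrt{np}/16$.** This is the standard second-moment bound. Let $\Sigma_i=\sigma^2I$. Compare $Z=0$ with the prior in which $Z_1=suv^\top$ and all other views are zero, where $\sqrt n\,u$ and $\sqrt p\,v$ have independent random signs as entries.

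Let $\theta=s^2/\sigma^2$, and let $\xi,\zeta$ be independent sums of $n$ and $p$ random signs. The chi-square divergence between the two laws satisfies
$$1+\chi^2=\mathbb E\exp\frac{\theta\xi\zeta}{np}\le\mathbb E\exp\frac{\theta^2\xi^2}{2n^2p}\le\Big(1-\frac{\theta^2}{np}\Big)^{-1/2}\le1+\frac1{256}.$$
The total variation distance is at most $1/32$, so the worst-case error probability exceeds $1/3$. $\square$

### A.6 Proof of Theorem 3, Part 2

Put $\varepsilon=10^{-5}$, and rescale $\tau$ together with the data and $\sigma$. For $C\ge625/\varepsilon^2$, we then have $s=25$ and $\sigma^2\sqrt{np}+\tau^2p\sqrt k\le\varepsilon^2$. Since $p\ge n$,
$$\sigma\sqrt n\le\varepsilon,\qquad\sigma^2\sqrt{np}\le\varepsilon^2,\qquad\tau\sqrt p\le\varepsilon k^{-1/4}.\tag{6}$$

After the random rotation, the matrix of right singular vectors of a non-zero $Z_i$ has the law of $G(G^\top G)^{-1/2}$. Here $G$ is standard Gaussian with $p$ rows and at most $p/4$ columns. Each half contains at least $0.45p$ of the rows. By (F1) with $t=\sqrt p/10$, both row blocks have smallest singular value at least
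$$(\sqrt{0.45}-0.6)/1.6>1/25,$$
except with probability $3e^{-p/200}$.

We condition on rotations for which this holds in every view. The $2d$ halves are then independent. The signal in each half of view $i$ has column projection $P_i$ and non-zero singular values at least one. The noise columns are still independent $N(0,\Sigma_i)$ vectors.

The first lemma shows that only the non-white part of the noise causes appreciable bias. Separating bias from Lipschitz fluctuation follows the approach of Koltchinskii and Xia (2016).

**Lemma 1.** *Let $M$ be computed in Step 2 from a half with projection $P$. There is a symmetric random matrix $M^\circ$, equal to $M$ except with probability $11e^{-n/2}$, such that*

1. *$\|M^\circ-P\|\le1$;*
2. *$\|\mathbb EM^\circ-P\|\le1/(25\sqrt k)$;*
3. *$\mathbb E\exp\langle F,M^\circ-\mathbb EM^\circ\rangle\le\exp(L^2\|F\|_F^2/2)$ for all real $F$, where $L=1/(340\sqrt n)$.*

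*The matrices $M^\circ$ for different halves are independent.*

*Proof.* Let $Z$ now denote the signal of this half. We can write $\widetilde Y=Z+W_0+\Gamma$, where
$$W_0=(\Sigma_i-\sigma^2I)^{1/2}G_0,\qquad\Gamma=\sigma(G_1+\mathrm iG_2),$$
and $G_0,G_1,G_2$ are independent standard Gaussian matrices.

**Perturbation bound.** Let $D=(ZZ^\top+I)^{-1/2}$, and let $\Pi$ project onto the row space of $Z$. For a complex matrix $W$ define
$$\Theta(W)=D(ZW^\top+WZ^\top+WW^\top)D.$$
Since $\|D\|\le1$ and $\|DZ\|\le1$,
$$\|\Theta(W)\|\le2\|W\Pi\|+\|WW^\top\|,\tag{7}$$
$$\|\Theta(W)-\Theta(W')\|_F\le(2+\|W\|+\|W'\|)\|W-W'\|_F.\tag{8}$$

For $|z|=1/2$, let $J_z=D(ZZ^\top-zI)D$. The spectrum of $ZZ^\top$ lies in $\{0\}\cup[1,\infty)$, so $\|J_z^{-1}\|\le4$. If $\|\Theta(W)\|<1/4$, the Riesz projection of $(Z+W)(Z+W)^\top$ for eigenvalues of modulus above $1/2$ is
$$\Phi(W)=I+\frac1{2\pi\mathrm i}\oint_{|z|=1/2}D\,(J_z+\Theta(W))^{-1}D\,dz .$$
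It is holomorphic in $W$ on this set, and $\Phi(0)=P$. Where $\|\Theta\|\le1/8$, the inverse has norm at most 8. For two such points the resolvent identity gives
$$\|\Phi(W)-\Phi(W')\|\le32\|\Theta(W)-\Theta(W')\|,\tag{9}$$
and the same bound holds in Frobenius norm.

**A symmetric good event.** Let $\Omega$ be the event that
$$\|W_0\|\le3\tau\sqrt p,\qquad\|\Gamma\|\le6\sigma\sqrt p,\qquad\|\Gamma\Pi\|\le6\sigma\sqrt n,$$
$$\|\Gamma W_0^\top\|\le18\sigma\tau\sqrt{np},\qquad\|\Gamma\Gamma^\top\|\le36\sigma^2\sqrt{np}.$$
We apply (F1) with $t=\sqrt n$. The first three bounds follow directly. For the fourth, condition on $W_0$ and restrict $\Gamma$ to its row space, which has dimension at most $n$. The same conditioning gives $\|G_1G_2^\top\|\le9\sqrt{np}$, which controls the imaginary part of $\Gamma\Gamma^\top$. The real part has the same law, because $e^{\mathrm i\pi/4}\Gamma$ has the law of $\Gamma$. Altogether $\mathbb P(\Omega^c)\le11e^{-n/2}$.

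On $\Omega$, (6) and (7) give
$$\|\Theta(W_0+\zeta\Gamma)\|\le18\varepsilon+81\varepsilon^2\le1/32\qquad\text{for all complex }|\zeta|\le1.\tag{10}$$

**Properties 1 and 3.** On $\Omega$ we have $M=\operatorname{Re}\Phi(W_0+\Gamma)$, and $\|M-P\|\le1$ by (9) and (10). By (6), (8) and (9), the map $(G_0,G_1,G_2)\mapsto M$ is Lipschitz on $\Omega$ in Frobenius norm, with constant at most
$$32(2+6\varepsilon+12\sigma\sqrt p)(\sigma+\tau)\le\frac{32(4\varepsilon+36\varepsilon^2)}{\sqrt n}\le L.$$
Extend this map by (F3). Compose it with the Frobenius projection onto the closed convex set of symmetric matrices within spectral distance one of $P$. Call the result $M^\circ$. It is $L$-Lipschitz, equals $M$ on $\Omega$, and depends only on the Gaussian matrices of this half. Property 1 holds by construction, and (F2) gives property 3.

**Property 2.** Both $\Omega$ and the joint law are invariant under $(W_0,\Gamma)\mapsto(\pm W_0,e^{\mathrm i\theta}\Gamma)$. By (10) and the mean value property, on $\Omega$ the average of $\Phi(W_0+e^{\mathrm i\theta}\Gamma)$ over $\theta$ is $\Phi(W_0)$. Hence
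$$\mathbb E[(M-P)1_\Omega]=\mathbb E\Big[\Big(\frac{\Phi(W_0)+\Phi(-W_0)}2-P\Big)1_\Omega\Big].\tag{11}$$

The bracket vanishes if $W_0=0$. Otherwise let $\varrho=1/(24\|W_0\|)$, which is at least 2 on $\Omega$. For $|\zeta|\le\varrho$, (7) gives $\|\Theta(\zeta W_0)\|\le1/8$. So $\zeta\mapsto\Phi(\zeta W_0)-P$ is holomorphic there, vanishes at zero, and has norm at most 4. By Cauchy's estimate, its $j$th Taylor coefficient has norm at most $4\varrho^{-j}$.

Only even $j\ge2$ contribute to (11), so its norm is at most
$$8\cdot24^2\cdot9\tau^2p\le\frac1{50\sqrt k}.$$
The contribution of $\Omega^c$ to $\mathbb EM^\circ-P$ is at most $11e^{-n/2}\le1/(50\sqrt k)$, since $n\ge Ck$. $\square$

The second lemma uses the variational method of Catoni and Giulini (2017).

**Lemma 2.** *Let the random $n\times n$ matrix $N$ satisfy $\mathbb Ee^{\langle F,N\rangle}\le e^{v^2\|F\|_F^2/2}$ for all $F$, where $v>0$. Let $K\ne0$ be a fixed symmetric matrix with $\|K\|\le1$. For $u>0$, with probability at least $1-e^{-u}$,*
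$$\|KNK\|\le2\sqrt2\,v\sqrt{\|K\|_F^2+u}.$$

*Proof.* Let $\gamma=\|K\|_F^2$ and $t=v^{-1}\sqrt{(\gamma+u)/2}$. Let $\pi$ be the centered Gaussian law on $\mathbb R^{2n}$ with covariance $I/\gamma$, and set
$$h(\xi,\zeta)=t\,\xi^\top KNK\zeta-\tfrac12t^2v^2\|K\xi\|^2\|K\zeta\|^2 .$$
The assumption gives $\mathbb E\int e^hd\pi\le1$. By Markov's inequality, $\log\int e^hd\pi\le u$ with probability at least $1-e^{-u}$.

For unit vectors $x,y$, let $\rho$ be $\pi$ shifted by $(x,y)$. Then $\mathrm{KL}(\rho\|\pi)=\gamma$. Under $\rho$, the variables $\|K\xi\|^2$ and $\|K\zeta\|^2$ are independent with means at most 2. On the event above, (F4) yields
$$t\,x^\top KNKy\le2t^2v^2+\gamma+u=2(\gamma+u)$$
for all such $x,y$ simultaneously. $\square$

The fluctuation of (3) grows with $|T|$. The last lemma shows that for most $b$ this is offset by the size of the typical eigenvalue of $H_{T,b}$.

**Lemma 3.** *Let $1\le|T|\le k$, and form (3) from the matrices $M^\circ$ of Lemma 1. There is a non-random set containing at least three quarters of $\{0,1\}^T$ such that, for each $b$ in this set,*
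$$\mathbb P\big(\widehat\mu_T(b)\ne\mu_T(b)\big)\le2e^{-n/k}.$$

*Proof.* Write $m=|T|$, $H=H_{T,b}$ and $K=(H+I)^{-1/2}$, and drop the superscript $\circ$. For uniformly random $b$, the Hamming distance from $b$ to any fixed pattern is binomial. The average of $\|K\|_F^2$ over $b$ is therefore
$$n\,2^{-m}\sum_{j=0}^m\binom mj\frac1{j+1}\le\frac{2n}{m+1}.$$
So at least three quarters of the patterns satisfy $\|K\|_F^2\le8n/m$. Fix one of them.

Let $A$, $\Delta$ and $\Delta'$ be the vertical stacks of $P_i-b_iI$, $\mathbb EM_i-P_i$ and $\mathbb EM_i'-P_i$ over $i\in T$. Then $\|AK\|\le1$ and $\|\Delta\|,\|\Delta'\|\le1/25$. By independence of the halves,
$$\mathbb E\widehat H-H=\operatorname{sym}(\Delta^\top A+A^\top\Delta'+\Delta^\top\Delta').$$
Thus $\|K(\mathbb E\widehat H-H)K\|\le2/25+1/625<1/10$.

Next, $\widehat H-\mathbb E\widehat H=\operatorname{sym}(N_1+N_2)$, where
$$N_1=\sum_{i\in T}(M_i-\mathbb EM_i)(M_i'-b_iI),\qquad N_2=\sum_{i\in T}(\mathbb EM_i-b_iI)(M_i'-\mathbb EM_i').$$
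The uncentered factors have norm at most 2. By Lemma 1, and by conditioning on all $M_i'$ in the case of $N_1$, both matrices satisfy the assumption of Lemma 2 with $v=2L\sqrt m$. Take $u=n/k\le n/m$. Except with probability $2e^{-n/k}$, for $j=1,2$,
$$\|KN_jK\|\le12\sqrt2\,L\sqrt n<1/20 .$$

It follows that $\|K(\widehat H-H)K\|\le1/5$, that is,
$$\tfrac45H-\tfrac15I\preceq\widehat H\preceq\tfrac65H+\tfrac15I.$$
The smallest $\mu_T(b)$ eigenvalues of $\widehat H$ are at most $1/5$, and the others are at least $3/5$. $\square$

To finish the proof of the theorem, consider the requests that Algorithm 1 makes when every answer is correct. This list is non-random and has length at most $dr$. It involves at most $4dr^3$ pairs $(A,b)$ in Step 3.

Suppose that every $M$ equals $M^\circ$, and that all counts for these pairs covered by Lemma 3 are correct. By induction on $|A|$, each vote has a correct majority. By induction on the requests, the algorithm follows the non-random list and returns the true structure. The total failure probability is at most
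$$3de^{-p/200}+22de^{-n/2}+8dr^3e^{-n/k},$$
which is at most $\alpha$ for a sufficiently large absolute constant $C$. $\square$

### A.7 Proof of Proposition 3

Let $\phi(t)=(\sqrt t-\lambda)_+^2$, and let $u_j$ be the columns of $U$. For fixed $U$, the minimizing $V$ in (5) is given by group soft-thresholding, and $V_{ij}\ne0$ exactly when $\|X_i^\top u_j\|>\lambda$. Substituting this $V$ shows that an optimal $U$ maximizes $\sum_{i,j}\phi(\|X_i^\top u_j\|^2)$.

Suppose that an optimal $U$ gives structure $S_0$. Complete $e_1,e_2,e_3$ to an orthonormal basis, and set $a_l=0$ for $l>3$. Put $u_{lj}=e_l^\top u_j$ and $t_j=\sum_la_lu_{lj}^2$. The $t_j$ sum to one and three of them exceed $\lambda^2$, so $\lambda^2<1/3$. Also, exactly one $j$ has $|w^\top u_j|>\lambda$.

View 1 contributes at most $(1-\lambda)^2$ at $U$, and contributes $2(2^{-1/2}-\lambda)^2$ at the basis $(e_l)$. The former exceeds the latter by less than $\lambda$. Since $U$ is optimal and $(u_{lj}^2)$ is doubly stochastic,
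$$\frac\lambda{d-1}\ge\sum_l\phi(a_l)-\sum_j\phi(t_j)=\sum_{l,j}u_{lj}^2\big[\phi(a_l)-\phi(t_j)-\phi'(t_j)(a_l-t_j)\big].$$

The function $\phi$ is convex and continuously differentiable. It vanishes on $[0,\lambda^2]$ and has $\phi''\ge\lambda/2$ on $(\lambda^2,1]$. Every bracket is thus non-negative, and for $l\in\{1,2\}$ it is at least $\frac\lambda4(a_l-\max\{t_j,\lambda^2\})^2$. So for each $l\in\{1,2\}$, some $j$ satisfies
$$|a_l-\max\{t_j,\lambda^2\}|\le2/\sqrt{d-1}=\eta/100 .$$
Since $a_l-\lambda^2>\eta$, this maximum equals $t_j$. Since $a_1-a_2=\eta$, the two indices differ. Relabel them so that $|a_l-t_l|\le\eta/100$ for $l=1,2$.

From $t_1\le a_1-\eta(1-u_{11}^2)$ we get $u_{11}^2\ge0.99$, and hence $u_{12}^2\le0.01$. From
$$t_2\le a_2+\eta u_{12}^2-4\eta(1-u_{12}^2-u_{22}^2)$$
we get $u_{22}^2\ge0.985$. For both $j=1$ and $j=2$, therefore,
$$|w^\top u_j|\ge(\sqrt{0.985}-\sqrt{0.015})/\sqrt2>0.61>\lambda .$$
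This contradicts the fact that only one $j$ has $|w^\top u_j|>\lambda$. $\square$
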